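# FACTORABLE REPRESENTATIONS OF PIECEWISE DIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the orders $r$ for which the piecewise differentiable ($PC^r$) functions of Scholtes are generated, in all dimensions, by $C^r$ functions and finitely many $PC^r$ operations. Every continuous selection of finitely many $C^1$ functions on an open subset of $\mathbb{R}^n$ is shown to be a finite maximum of finite minima of $C^1$ functions. No condition is placed on the active gradients or on the shape of the pieces, and local Hölder or Lipschitz continuity of the gradients is preserved. The absolute value is therefore the only nonsmooth operation needed when $r=1$. When $r\geq 2$, no finite library suffices: for each $N$, a continuous piecewise quadratic function of $2(2N+1)^2$ variables is constructed which, near the origin, is not a finite composition of $C^2$ functions and $PC^2$ functions of at most $N$ arguments. As a consequence, the $PC^1$ mappings are locally exactly the blocks of solutions of parametric nonlinear programs with $C^2$ data that satisfy the linear independence constraint qualification and the strong second-order sufficient condition. The corresponding statement for $PC^2$ mappings and $C^3$ data is false.

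**Key words.** piecewise differentiable functions, max–min representation, abs-factorable functions, lexicographic directional derivatives, parametric optimization, Pierce–Birkhoff problem

**AMS subject classifications.** 49J52, 26B40, 90C31, 14P10

## 1. Introduction.

Stechlinski, Khan, and Barton [15] obtained generalized derivatives of solutions of parametric nonlinear programs (NLPs) by treating the KKT conditions as a nonsmooth equation system. Their implicit function theory covers $PC^r$ functions in the sense of Scholtes [14], that is, continuous selections of finitely many $C^r$ functions. However, their explicit formulas concern the minimum function, and the automatic differentiation methods they invoke require a *factorable* function, given as a finite composition of smooth functions and elementals from a fixed library. A continuous selection comes with no such formula. Its pieces may meet tangentially, form cusps, or have infinitely many components. In this article, the gap between the two classes is closed at first order and is shown to be unavoidable at second order.

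The distinction runs through nonsmooth numerical analysis. Inverse and implicit function theorems produce continuous selections [13, 14]. Piecewise linearization [4] starts from a formula in smooth functions and absolute values, and the vector forward mode [7] for Nesterov's lexicographic derivatives [11] starts from a formula in library elementals. It is thus natural to ask whether some finite library produces every $PC^r$ function, and whether the $PC^1$ conclusion of [15] is all that can be said about a regular NLP solution.

This article establishes the following.

1. Every continuous selection of finitely many $C^1$ functions on an open set is a finite max–min combination of $C^1$ functions. The same holds with $C^{1,\alpha}_{\mathrm{loc}}$ in place of $C^1$, for $0<\alpha\leq1$ (Theorem 3.3).
2. For each $N$, an explicit continuous piecewise quadratic function of $2(2N+1)^2$ variables is not, near the origin, a finite composition of $C^2$ functions of any number of arguments and $PC^2$ functions of at most $N$ arguments (Theorem 4.4). The representation therefore holds for $C^{1,1}$ and fails for $C^2$, and no finite library of $PC^2$ elementals repairs it in all dimensions.
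3. A mapping is $PC^1$ at a point if and only if it is locally a block of the solution of a regular NLP with $C^2$ data (Theorem 5.1). This is a converse to the $PC^1$ conclusion of [15]. It has no analogue at higher order (Theorem 5.4).

For continuous piecewise affine functions on convex domains, max–min representation is classical [1, 12, 14]. For nonlinear selection functions it is known locally when the active gradients are affinely independent [1]. Those formulas use only the given selection functions, which is impossible in general (Example 3.5). The mixing lemma of Veselý and Zajíček [18] shows that continuous selections of $C^{1,1}$ functions are locally differences of convex functions. Traoré [17] recently established path differentiability of continuous piecewise smooth functions. Neither result provides a finite formula. On the optimization side, Hempel, Goulart, and Lygeros [5] realized continuous piecewise affine functions through parametric optimization problems.

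The polynomial version of the question is the Pierce–Birkhoff conjecture [2, 6], which holds in two variables [10] and for hyperplane partitions [8]. Testing it on pairs of points goes back to Madden [9]. The smallest example in section 4 contradicts the conjecture in 18 variables. The author recalls, but has not been able to consult, a recent announcement by Lai, Lim, and Ren of a piecewise quadratic counterexample, and no priority is claimed for the polynomial statement. The contributions claimed here are the positive theorem and the obstruction to every library of $PC^2$ elementals with boundedly many arguments.

Section 2 collects definitions and quoted results. The max–min representation is proved in section 3, and the second-order obstruction in section 4. Solution mappings of NLPs are characterized in section 5, and section 6 lists remaining questions.

## 2. Background material.

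Vectors and vector-valued functions are written in lowercase boldface, and matrices in uppercase boldface. Parenthetical subscripts enumerate selection functions and matrix columns. The Euclidean norm is $\|\cdot\|$, the Jacobian of $\mathbf{f}$ is $\mathbf{Jf}$, and $\langle\mathbf{E},\mathbf{A}\rangle\equiv\operatorname{tr}(\mathbf{E}^{\mathrm T}\mathbf{A})$. Signs take values in $\{-1,0,1\}$. The class $C^{1,\alpha}_{\mathrm{loc}}$ consists of the $C^1$ functions with locally $\alpha$-Hölder gradients.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(t)$ for $t>0$. A modulus is subadditive, and $\omega(t)/t$ is nonincreasing. Every continuous mapping on a closed ball has a modulus of continuity of this kind.

### 2.1. Piecewise differentiable and factorable functions.

A continuous function $f$ is a *continuous selection* of $f_{(1)},\dots,f_{(m)}$ if at each point $\mathbf{x}$ some index $i$ is *active*, meaning that $f(\mathbf{x})=f_{(i)}(\mathbf{x})$. A scalar- or vector-valued function is $PC^r$ at a point if, near that point, it is a continuous selection of finitely many $C^r$ functions. For $r\geq1$, such functions are locally Lipschitz continuous and are closed under composition [14].

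**Definition 2.1.** *A function $f$ is $(N,r)$-factorable at $\mathbf{x}^0\in\mathbb{R}^n$ if, for $\mathbf{x}$ near $\mathbf{x}^0$, the value $f(\mathbf{x})$ is the last term of a fixed finite recursion*

$$u_j=x_j\quad(j\leq n),\qquad u_j=\varphi_j(\mathbf{u}_{\mathcal{I}_j})\quad(j>n),\qquad\mathcal{I}_j\subset\{1,\dots,j-1\}. \tag{1}$$

*Here each elemental $\varphi_j$, at the argument corresponding to $\mathbf{x}^0$, is either $C^r$, or is $PC^r$ with $|\mathcal{I}_j|\leq N$. If every elemental of the second kind is the absolute value, then $f$ is abs-factorable of order $r$. Vector-valued functions are treated componentwise.*

Since $2\max(a,b)=a+b+|a-b|$, a finite max–min combination of $C^r$ functions is abs-factorable of order $r$, and hence $(1,r)$-factorable.

Lexicographic directional (LD-) derivatives $f'(\mathbf{x};\mathbf{M})$ enter only through two rules, found in [7] and [15, sections 2.2 and 4]. If $f$ is $C^1$, then $f'(\mathbf{x};\mathbf{M})=\mathbf{J}f(\mathbf{x})\mathbf{M}$. The LD-derivative of a finite minimum (maximum) of $PC^1$ functions is the lexicographic minimum $\mathbf{Lmin}$ (maximum $\mathbf{Lmax}$) of the LD-derivatives of the functions attaining it.

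### 2.2. Regular solutions of nonlinear programs.

Consider the parametric NLP

$$\min_{\mathbf{x}}\ F(\mathbf{p},\mathbf{x})\quad\text{s.t.}\quad\mathbf{c}(\mathbf{p},\mathbf{x})\leq\mathbf{0}, \tag{2}$$

with Lagrangian $L\equiv F+\boldsymbol{\mu}^{\mathrm T}\mathbf{c}$. Its KKT points are the zeros of

$$\boldsymbol{\Phi}_{\min}\equiv(\nabla_{\mathbf{x}}L,\ \mathbf{min}(-\mathbf{c},\boldsymbol{\mu})).$$

A KKT point is called *regular* if two conditions hold. The gradients $\nabla_{\mathbf{x}}c_i$ of the active constraints are linearly independent (LICQ). The matrix $\nabla^2_{\mathbf{xx}}L$ is positive definite on the subspace orthogonal to those gradients with $\mu_i>0$ (SSOSC).

**Theorem 2.2** (see [15, Theorem 3.4, Lemma 5.4, and Theorem 5.5] and [13]). *Let $r\geq1$, let $F$ and $\mathbf{c}$ be $C^{r+1}$, and let $(\mathbf{p}^0,\mathbf{x}^0,\boldsymbol{\mu}^0)$ be a regular KKT point. Then $(\mathbf{p},\mathbf{x},\boldsymbol{\mu})\mapsto(\mathbf{p},\boldsymbol{\Phi}_{\min}(\mathbf{p},\mathbf{x},\boldsymbol{\mu}))$ has a $PC^r$ local inverse there. In particular, for $\mathbf{p}$ near $\mathbf{p}^0$ there is a locally unique KKT point $(\widetilde{\mathbf{x}}(\mathbf{p}),\widetilde{\boldsymbol{\mu}}(\mathbf{p}))$. It is a $PC^r$ function of $\mathbf{p}$, and $\widetilde{\mathbf{x}}(\mathbf{p})$ is a strict local minimizer.*

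A mapping is called a *regular solution mapping of order $r$* at $\mathbf{p}^0$ if it agrees near $\mathbf{p}^0$ with a block of components of such an $\widetilde{\mathbf{x}}$.

### 2.3. Tools from analysis and real algebraic geometry.

*Regularized distance* [16, Chapter VI, Theorem 2]. Let $K\subset\mathbb{R}^n$ be nonempty and closed, and let $d\equiv\operatorname{dist}(\cdot,K)$. There is a $C^\infty$ function $\Delta$ on $\mathbb{R}^n\setminus K$ such that, with $c$ depending only on $n$,

$$d\leq\Delta\leq cd,\qquad\|\nabla\Delta\|\leq c,\qquad\|\nabla^2\Delta\|\leq c/d. \tag{3}$$

*Whitney's extension theorem* [19]. Assign a polynomial $P_{\mathbf{a}}$ of degree at most two to each point $\mathbf{a}$ of a compact set. Suppose that, for $|\beta|\leq2$, the relation $\partial^\beta(P_{\mathbf{a}}-P_{\mathbf{b}})(\mathbf{b})=o(\|\mathbf{a}-\mathbf{b}\|^{2-|\beta|})$ holds uniformly on that set. Then some $C^2$ function has second-order Taylor polynomial $P_{\mathbf{a}}$ at every such $\mathbf{a}$.

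*Semialgebraic sets* [3, Chapter 2]. A set is semialgebraic if membership is determined by the signs of finitely many polynomials. Its coordinate projections are semialgebraic. It has finitely many connected components, each of which is semialgebraic and path connected.

## 3. Functions of order one: Max–min representation and generalized derivative information.

The representation of piecewise affine functions rests on the fact that, given two points, some piece lies above the function at the first and below it at the second (see [12]). For nonlinear pieces an error is unavoidable. The next lemma places all of it at the second point.

**Lemma 3.1.** *Let $g:[0,1]\to\mathbb{R}$ be a continuous selection of $C^1$ functions $g_{(1)},\dots,g_{(m)}$. Suppose that $|g_{(i)}'(s)-g_{(i)}'(t)|\leq\varepsilon$ for all $i,s,t$. Then some index $i$ satisfies*

$$g_{(i)}(0)\geq g(0)\qquad\text{and}\qquad g_{(i)}(1)\leq g(1)+m\varepsilon.$$

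*Proof.* After subtracting a constant, assume that $g(0)=0$. Let $\mathcal{J}\equiv\{i:g_{(i)}(0)\geq0\}$. For $t>0$, set $\psi(t)\equiv g(t)/t$ and

$$\psi_i(t)\equiv\frac{g_{(i)}(t)}{t}=\frac{g_{(i)}(0)}{t}+\int_0^1g_{(i)}'(\theta t)\,d\theta.$$

For $0<s\leq t\leq1$, it follows that

$$\psi_i(t)\leq\psi_i(s)+\varepsilon\quad(i\in\mathcal{J}),\qquad\psi_l(t)\geq\psi_l(s)-\varepsilon\quad(l\notin\mathcal{J}). \tag{4}$$

Each index is active on a closed set, and indices outside $\mathcal{J}$ are inactive near $0$. There is therefore a last time $t_0>0$ at which some $i\in\mathcal{J}$ is active.

Given $t_j<1$, choose an index $l$ that is active along a sequence decreasing strictly to $t_j$. Then $l\notin\mathcal{J}$, and $l$ is active at $t_j$. Let $t_{j+1}>t_j$ be the last time at which $l$ is active. By (4), $\psi(t_{j+1})\geq\psi(t_j)-\varepsilon$. No index is chosen twice, so time $1$ is reached in at most $m-1$ steps. Hence

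$$g(1)=\psi(1)\geq\psi_i(t_0)-(m-1)\varepsilon\geq\psi_i(1)-m\varepsilon=g_{(i)}(1)-m\varepsilon.\qquad\blacksquare$$

An error of this size can be absorbed by a function as smooth as the pieces.

**Lemma 3.2.** *Let $K\subset\mathbb{R}^n$ be nonempty and closed, let $d\equiv\operatorname{dist}(\cdot,K)$, and let $\omega$ be a modulus. There is a $C^1$ function $\rho$ on $\mathbb{R}^n$ that vanishes on $K$ and satisfies*

$$\rho\geq d\,\omega(d),\qquad\|\nabla\rho(\mathbf{x})-\nabla\rho(\mathbf{y})\|\leq c'\,\omega(\|\mathbf{x}-\mathbf{y}\|),$$

*where $c'$ depends only on $n$.*

*Proof.* Extend $\Delta$ by zero on $K$, and let $\rho\equiv2\int_0^{\Delta}\omega(t)\,dt$. Concavity of $\omega$ and $\Delta\geq d$ give the lower bound. Since $\rho\leq2cd\,\omega(cd)=o(d)$, the function $\rho$ is differentiable with zero gradient at each point of $K$. Elsewhere, $\nabla\rho=2\omega(\Delta)\nabla\Delta$. Thus $\|\nabla\rho\|=O(\omega(d))$ everywhere.

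Let $\eta\equiv\|\mathbf{x}-\mathbf{y}\|>0$. If $d(\mathbf{x})\leq2\eta$, then $d(\mathbf{y})\leq3\eta$, and both gradients are $O(\omega(\eta))$. Otherwise $d\geq d(\mathbf{x})/2$ on the segment from $\mathbf{x}$ to $\mathbf{y}$, and (3) yields

$$\|\nabla\rho(\mathbf{x})-\nabla\rho(\mathbf{y})\|\leq2c\,\omega(c\eta)+4c\,\eta\,\frac{\omega(c\,d(\mathbf{x}))}{d(\mathbf{x})}.$$

This is $O(\omega(\eta))$ because $\omega(t)/t$ is nonincreasing. $\blacksquare$

Let $X\subset\mathbb{R}^n$ be nonempty and open, and let $f:X\to\mathbb{R}$ be a continuous selection of $f_{(1)},\dots,f_{(m)}$. Define

$$\mathcal{J}(\mathbf{x})\equiv\{i:f_{(i)}(\mathbf{x})\geq f(\mathbf{x})\},\qquad\mathcal{F}\equiv\{\mathcal{J}(\mathbf{x}):\mathbf{x}\in X\}.$$

The family $\mathcal{F}$ consists of at most $2^m-1$ nonempty sets. For $\mathcal{J}\in\mathcal{F}$, let $X_{\mathcal{J}}$ be the closure in $X$ of $\{\mathbf{x}:\mathcal{J}(\mathbf{x})=\mathcal{J}\}$. These sets cover $X$.

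**Theorem 3.3.** *Suppose that $f_{(1)},\dots,f_{(m)}$ are $C^1$ on $X$. Then there are nonnegative $C^1$ functions $\rho_{\mathcal{J}}$ on $X$, vanishing exactly on $X_{\mathcal{J}}$, such that*

$$f(\mathbf{x})=\max_{\mathcal{J}\in\mathcal{F}}\ \min_{i\in\mathcal{J}}\ \bigl(f_{(i)}(\mathbf{x})-\rho_{\mathcal{J}}(\mathbf{x})\bigr)\qquad\forall\mathbf{x}\in X. \tag{5}$$

*The maximum is attained by $\mathcal{J}$ if and only if $\mathbf{x}\in X_{\mathcal{J}}$. If the selection functions are $C^{1,\alpha}_{\mathrm{loc}}$ for some $\alpha\in(0,1]$, then the functions $\rho_{\mathcal{J}}$ may be chosen in $C^{1,\alpha}_{\mathrm{loc}}$.*

*Proof.* Fix $\mathcal{J}\in\mathcal{F}$ and set $e\equiv\min_{i\in\mathcal{J}}f_{(i)}-f$. Then $e(\mathbf{a})=0$ whenever $\mathcal{J}(\mathbf{a})=\mathcal{J}$, so $e=0$ on $X_{\mathcal{J}}$. It suffices to construct $\rho_{\mathcal{J}}$, with the stated smoothness, such that

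$$\rho_{\mathcal{J}}=0\ \text{ on }X_{\mathcal{J}},\qquad\rho_{\mathcal{J}}>\max(0,e)\ \text{ off }X_{\mathcal{J}}. \tag{6}$$

Indeed, the term indexed by $\mathcal{J}$ in (5) then equals $f$ on $X_{\mathcal{J}}$ and is strictly smaller elsewhere.

Let $B$ be an open ball whose closure lies in the interior of a closed ball $B'\subset X$. Let $\omega$ be a common modulus of continuity of the gradients $\nabla f_{(i)}$ on $B'$. In the Hölder case, take $\omega$ to be a multiple of $t^\alpha$. Suppose that $\mathbf{a},\mathbf{b}\in B'$ and $\mathcal{J}(\mathbf{a})=\mathcal{J}$. Lemma 3.1 applies along the segment from $\mathbf{a}$ to $\mathbf{b}$, with $\varepsilon=\|\mathbf{b}-\mathbf{a}\|\,\omega(\|\mathbf{b}-\mathbf{a}\|)$. The index it provides belongs to $\mathcal{J}$, and so

$$e(\mathbf{b})\leq m\,\|\mathbf{b}-\mathbf{a}\|\,\omega(\|\mathbf{b}-\mathbf{a}\|). \tag{7}$$

By continuity, (7) holds for every $\mathbf{a}$ in the compact set $K\equiv X_{\mathcal{J}}\cap\operatorname{cl}B$.

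If $K$ is nonempty, then $e\leq m\,d\,\omega(d)$ on $B$, where $d\equiv\operatorname{dist}(\cdot,K)$. With $\rho$ from Lemma 3.2, the function $2m\rho$ satisfies (6) on $B$. If $K$ is empty, a sufficiently large constant does so.

The balls $B$ cover $X$, and (6) is preserved under pointwise convex combinations. Combining the local functions with a smooth, locally finite partition of unity gives $\rho_{\mathcal{J}}$. $\blacksquare$

Constructions that require a max–min formula now apply to every continuous selection of finitely many $C^1$ functions.

**Corollary 3.4.** *In the setting of Theorem 3.3, write $g_{\mathcal{J},i}\equiv f_{(i)}-\rho_{\mathcal{J}}$. The following statements hold.*

(i) *The function $f$ is the difference of two finite maxima of $C^1$ functions on $X$.*

(ii) *For every $\mathbf{x}\in X$ and $\mathbf{M}\in\mathbb{R}^{n\times k}$,*

$$f'(\mathbf{x};\mathbf{M})=\underset{\mathcal{J}:\ \mathbf{x}\in X_{\mathcal{J}}}{\mathbf{Lmax}}\ \ \underset{i\in\mathcal{J}:\ f_{(i)}(\mathbf{x})=f(\mathbf{x})}{\mathbf{Lmin}}\ \mathbf{J}f_{(i)}(\mathbf{x})\mathbf{M}.$$

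(iii) *The model*

$$\ell(\mathbf{x};\mathbf{d})\equiv\max_{\mathcal{J}\in\mathcal{F}}\ \min_{i\in\mathcal{J}}\ \bigl(g_{\mathcal{J},i}(\mathbf{x})+\mathbf{J}g_{\mathcal{J},i}(\mathbf{x})\mathbf{d}\bigr)$$

*is piecewise affine in $\mathbf{d}$ and jointly continuous in $(\mathbf{x},\mathbf{d})$. Uniformly for $\mathbf{x}$ in compact subsets of $X$, it satisfies $f(\mathbf{x}+\mathbf{d})-\ell(\mathbf{x};\mathbf{d})=o(\|\mathbf{d}\|)$. In the $C^{1,\alpha}_{\mathrm{loc}}$ case, the error is $O(\|\mathbf{d}\|^{1+\alpha})$.*

*Proof.* Let $M_{\mathcal{J}}\equiv\max_{i\in\mathcal{J}}(-g_{\mathcal{J},i})$. Then

$$f=\max_{\mathcal{J}}\sum_{\mathcal{K}\neq\mathcal{J}}M_{\mathcal{K}}-\sum_{\mathcal{K}}M_{\mathcal{K}}.$$

A sum of finite maxima is a finite maximum of sums, which proves (i). The nonnegative function $\rho_{\mathcal{J}}$ has zero gradient on its zero set $X_{\mathcal{J}}$, so (ii) follows from the rules in section 2.1. Statement (iii) follows from Taylor's theorem, because maxima and minima are nonexpansive in the maximum norm. $\blacksquare$

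*Example 3.5.* The corrections cannot be omitted. Let

$$f(x,y)\equiv\begin{cases}\max(0,x^2-|y|)&\text{if }x\geq0,\\0&\text{if }x<0.\end{cases}$$

This is a continuous selection of $0$, $x^2-y$, and $x^2+y$. These three functions are even in $x$ and $f$ is not, so no max–min combination of them equals $f$ near the origin. With the $C^{1,1}$ correction $\rho(x)\equiv\min(x,0)^2$, however,

$$f(x,y)=\max\bigl(0,\ \min(x^2-y-\rho(x),\ x^2+y-\rho(x))\bigr).$$

## 4. Failure of finite elemental libraries at order two.

Fix $s\geq3$, and regard $\mathbf{z}=(\mathbf{A},\mathbf{C})\in\mathbb{R}^{s\times s}\times\mathbb{R}^{s\times s}$ as a point of $\mathbb{R}^{2s^2}$. For symmetric $\mathbf{G}$, let

$$\delta(\mathbf{G})\equiv\max\Bigl(0,\ \min_iG_{ii}-\sum_{i<j}|G_{ij}|\Bigr).$$

Define

$$\boldsymbol{\Gamma}(\mathbf{z})\equiv\mathbf{A}\mathbf{C}^{\mathrm T}+\mathbf{C}\mathbf{A}^{\mathrm T},\qquad h_s(\mathbf{z})\equiv\operatorname{sign}(\det\mathbf{A})\ \delta(\boldsymbol{\Gamma}(\mathbf{z})). \tag{8}$$

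If $\delta(\boldsymbol{\Gamma})>0$, then $\boldsymbol{\Gamma}$ is positive definite by diagonal dominance. In that case $\mathbf{A}$ is nonsingular, since $\mathbf{A}^{\mathrm T}\mathbf{v}=\mathbf{0}$ implies $\mathbf{v}^{\mathrm T}\boldsymbol{\Gamma}\mathbf{v}=0$. The second factor of $h_s$ therefore vanishes wherever the first is discontinuous. Consequently, $h_s$ is a continuous selection of finitely many quadratic forms. It is $PC^r$ for every $r$, and $h_s(t\mathbf{z})=t^2h_s(\mathbf{z})$ for $t>0$.

The argument shows that the first- and second-order terms of a factorable formula cannot detect the sign of $\det\mathbf{A}$. It uses the linear transformations

$$\mathbf{T}_{\mathbf{S}}(\mathbf{A},\mathbf{C})\equiv(\mathbf{A},\mathbf{C}+\mathbf{A}\mathbf{S}),\qquad\mathbf{S}^{\mathrm T}=-\mathbf{S}.$$

They preserve $\mathbf{A}$, $\boldsymbol{\Gamma}$, and $h_s$, and they satisfy $\mathbf{T}_{\mathbf{S}}\mathbf{T}_{\mathbf{S}'}=\mathbf{T}_{\mathbf{S}+\mathbf{S}'}$. A polynomial $P(\mathbf{z})$ is called *invariant* if $P\circ\mathbf{T}_{\mathbf{S}}=P$ for all skew-symmetric $\mathbf{S}$. It is called *$k$-simple* if it has degree at most two, or is a polynomial of arbitrary degree in at most $k$ linear forms.

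**Lemma 4.1.** *Every nonzero, invariant, $(s-1)$-simple polynomial has the form $P(\mathbf{z})=\widetilde{P}(\mathbf{A},\boldsymbol{\Gamma}(\mathbf{z}))$, where $\widetilde{P}(\mathbf{A},\mathbf{G})$ is a polynomial in $\mathbf{A}$ and symmetric $\mathbf{G}$ that is not divisible by $\det\mathbf{A}$.*

*Proof.* Suppose first that $\deg P\leq2$. Invariance means that the derivative of $P$ along each vector field $(\mathbf{0},\mathbf{AS})$ vanishes. This differentiation raises the degree in $\mathbf{A}$ by one and lowers the degree in $\mathbf{C}$ by one. Each component of $P$ that is homogeneous in $\mathbf{A}$ and $\mathbf{C}$ separately is therefore invariant. The products $\mathbf{AS}$ span $\mathbb{R}^{s\times s}$, so an invariant component depending only on $\mathbf{C}$ is constant. Hence $P$ is a polynomial in $\mathbf{A}$ plus an invariant bilinear form

$$\sum_{k,l}\mathbf{a}_{(k)}^{\mathrm T}\mathbf{M}_{kl}\,\mathbf{c}_{(l)},\qquad\mathbf{M}_{kl}\in\mathbb{R}^{s\times s}.$$

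Taking $\mathbf{S}=\mathbf{e}_{(i)}\mathbf{e}_{(j)}^{\mathrm T}-\mathbf{e}_{(j)}\mathbf{e}_{(i)}^{\mathrm T}$, with distinct unit coordinate vectors, gives the identity

$$\sum_k\mathbf{a}_{(k)}^{\mathrm T}\mathbf{M}_{kj}\,\mathbf{a}_{(i)}=\sum_k\mathbf{a}_{(k)}^{\mathrm T}\mathbf{M}_{ki}\,\mathbf{a}_{(j)}.$$

Comparing terms shows that $\mathbf{M}_{kj}=\mathbf{0}$ for $k\notin\{i,j\}$ and that $\mathbf{M}_{jj}^{\mathrm T}=\mathbf{M}_{ii}$. Since $s\geq3$, all off-diagonal blocks vanish, and all diagonal blocks equal one symmetric matrix $\mathbf{M}$. The bilinear form is then $\frac12\langle\mathbf{M},\boldsymbol{\Gamma}\rangle$. Thus $\widetilde{P}$ exists, is nonzero, and has degree at most $2<s$, so $\det\mathbf{A}$ does not divide it.

Suppose next that $P$ is a polynomial in at most $s-1$ linear forms. Let $W$ be the subspace of directions along which the derivative of $P$ vanishes identically. Let $W^\perp$ be the space of linear forms vanishing on $W$. Then $\dim W^\perp\leq s-1$, and invariance gives $\mathbf{T}_{\mathbf{S}}W=W$.

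Let $\lambda(\mathbf{z})=\langle\mathbf{E},\mathbf{A}\rangle+\langle\mathbf{F},\mathbf{C}\rangle$ belong to $W^\perp$. Then $W^\perp$ also contains each form

$$\lambda\circ\mathbf{T}_{\mathbf{S}}-\lambda=\langle\mathbf{F}\mathbf{S}^{\mathrm T},\mathbf{A}\rangle.$$

If $\mathbf{F}$ has a nonzero row, the corresponding row of $\mathbf{F}\mathbf{S}^{\mathrm T}$ ranges over the orthogonal complement of that row. These forms, together with $\lambda$, would then span a space of dimension at least $s$. Therefore $\mathbf{F}=\mathbf{0}$ for every $\lambda\in W^\perp$, and $P$ depends only on $\mathbf{A}$.

Since $s-1<s^2$, there is a matrix $\mathbf{D}\neq\mathbf{0}$ for which $P(\mathbf{A}+t\mathbf{D})$ is independent of $t$. If $\det\mathbf{A}$ divided $P$, then $\det(\mathbf{A}+t\mathbf{D})$ would also be independent of $t$, because degrees in $t$ add under multiplication. This would give $\operatorname{tr}(\mathbf{A}^{-1}\mathbf{D})=0$ for all nonsingular $\mathbf{A}$, forcing $\mathbf{D}=\mathbf{0}$. $\blacksquare$

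**Lemma 4.2.** *Let $N\geq1$ and $s>2N$. For every finite family $\mathcal{P}$ of $N$-simple polynomials, there are points $\mathbf{z}^+$ and $\mathbf{z}^-$ such that*

$$h_s(\mathbf{z}^+)>0>h_s(\mathbf{z}^-),\qquad\operatorname{sign}P(\mathbf{z}^+)=\operatorname{sign}P(\mathbf{z}^-)\quad\forall P\in\mathcal{P}.$$

*Proof.* Zero polynomials may be discarded. For $P\in\mathcal{P}$, let $k$ be the degree of $P(\mathbf{T}_{\mathbf{S}}\mathbf{z})$ in $\mathbf{S}$, and let $P_k(\mathbf{z};\mathbf{S})$ be its homogeneous part of that degree. Replacing $\mathbf{S}$ by $\mathbf{S}+\mathbf{S}'$ does not change the part of highest degree in $\mathbf{S}$. Therefore

$$P_k(\mathbf{T}_{\mathbf{S}'}\mathbf{z};\mathbf{S})=P_k(\mathbf{z};\mathbf{S}).$$

Choose one skew-symmetric $\mathbf{S}^0$ such that $P^*\equiv P_k(\,\cdot\,;\mathbf{S}^0)$ is a nonzero polynomial for every $P\in\mathcal{P}$. Each $P^*$ is invariant, and

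$$P(\mathbf{T}_{t\mathbf{S}^0}\mathbf{z})=t^kP^*(\mathbf{z})+\text{terms of lower degree in }t. \tag{9}$$

If $\deg P\leq2$, then $\deg P^*\leq2$. If $P$ is a polynomial in linear forms $\lambda_1,\dots,\lambda_N$, then $P^*$ is a polynomial in the $2N$ linear forms $\lambda_i(\mathbf{A},\mathbf{C})$ and $\lambda_i(\mathbf{0},\mathbf{A}\mathbf{S}^0)$. Lemma 4.1 thus gives $P^*=\widetilde{P}(\mathbf{A},\boldsymbol{\Gamma})$, with $\widetilde{P}$ not divisible by $\det\mathbf{A}$. The determinant is irreducible, so it does not divide the product $\Pi$ of these polynomials $\widetilde{P}$.

Write $\det\mathbf{A}=A_{11}D+D'$, where $D$ and $D'$ do not involve $A_{11}$. Division with respect to $A_{11}$ gives

$$D^{\nu}\,\Pi=Q\det\mathbf{A}+R$$

for some integer $\nu\geq0$ and polynomials $Q$ and $R$, where $R$ does not involve $A_{11}$. The remainder $R$ is nonzero, since $\det\mathbf{A}$ divides neither $D$ nor $\Pi$.

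Choose a symmetric $\mathbf{G}^0$ near the identity, and values for all entries of $\mathbf{A}$ except $A_{11}$, so that $\delta(\mathbf{G}^0)>0$ and $DR\neq0$. Complete these entries to a singular matrix $\mathbf{A}^0$ by setting $A_{11}=-D'/D$. Then $\Pi(\mathbf{A}^0,\mathbf{G}^0)\neq0$. Small changes of $A_{11}$ in opposite directions give matrices $\mathbf{A}^\pm$ with $\det\mathbf{A}^+>0>\det\mathbf{A}^-$. At both matrices, each $\widetilde{P}(\,\cdot\,,\mathbf{G}^0)$ keeps the nonzero sign it has at $\mathbf{A}^0$.

Finally, set

$$\mathbf{z}^\pm\equiv\mathbf{T}_{t\mathbf{S}^0}\Bigl(\mathbf{A}^\pm,\ \tfrac12\mathbf{G}^0(\mathbf{A}^\pm)^{-\mathrm T}\Bigr).$$

For every $t$, $\boldsymbol{\Gamma}(\mathbf{z}^\pm)=\mathbf{G}^0$, and so $h_s(\mathbf{z}^\pm)=\pm\delta(\mathbf{G}^0)$. For sufficiently large $t$, (9) shows that each $P\in\mathcal{P}$ has the sign of $\widetilde{P}(\mathbf{A}^0,\mathbf{G}^0)$ at both points. $\blacksquare$

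The branching of a $PC^2$ elemental along parabolas is described next. No assumption is made on the geometry of its pieces. Let $\varphi$ be a continuous selection of $C^2$ functions $\varphi_{(1)},\dots,\varphi_{(m)}$ near $\mathbf{u}^0\in\mathbb{R}^N$. After discarding indices that are inactive at $\mathbf{u}^0$,

$$\varphi_{(i)}(\mathbf{u}^0+t\mathbf{v}+t^2\mathbf{w})=\varphi(\mathbf{u}^0)+t\,\ell_i(\mathbf{v})+t^2q_i(\mathbf{v},\mathbf{w})+o(t^2), \tag{10}$$

uniformly for bounded $(\mathbf{v},\mathbf{w})$. Here

$$\ell_i(\mathbf{v})\equiv\mathbf{J}\varphi_{(i)}(\mathbf{u}^0)\mathbf{v},\qquad q_i(\mathbf{v},\mathbf{w})\equiv\ell_i(\mathbf{w})+\tfrac12\mathbf{v}^{\mathrm T}\nabla^2\varphi_{(i)}(\mathbf{u}^0)\mathbf{v}.$$

**Lemma 4.3.** *There is a finite family $\mathcal{H}$ of polynomials in $\mathbf{v}$ alone with the following property. Suppose that every member of $\mathcal{H}$ and every difference $q_i-q_l$ has the same sign at $(\mathbf{v}^+,\mathbf{w}^+)$ as at $(\mathbf{v}^-,\mathbf{w}^-)$. Then there is one index $i$ such that, for both choices of superscript and as $t\downarrow0$,*

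$$\varphi\bigl(\mathbf{u}^0+t\mathbf{v}^\pm+t^2\mathbf{w}^\pm+o(t^2)\bigr)=\varphi(\mathbf{u}^0)+t\,\ell_i(\mathbf{v}^\pm)+t^2q_i(\mathbf{v}^\pm,\mathbf{w}^\pm)+o(t^2).$$

*Proof.* Partition $\mathbb{R}^{2N}$ into cells according to the signs of all differences $\ell_i-\ell_l$ and $q_i-q_l$. The cells have finitely many connected components, whose projections onto the $\mathbf{v}$-space are semialgebraic. Let $\mathcal{H}$ consist of the differences $\ell_i-\ell_l$ and of polynomials whose signs determine membership in these projections.

The two given points lie in one cell $\Sigma$. Let $\Sigma^+$ be the component of $\Sigma$ containing $(\mathbf{v}^+,\mathbf{w}^+)$. By the choice of $\mathcal{H}$, some point $(\mathbf{v}^-,\mathbf{w})$ lies in $\Sigma^+$. Each $q_i$ is affine in $\mathbf{w}$, so the fiber of $\Sigma$ over $\mathbf{v}^-$ is convex. Hence $(\mathbf{v}^-,\mathbf{w}^-)\in\Sigma^+$. The two points are therefore joined by a path $(\mathbf{v}(\theta),\mathbf{w}(\theta))$, $\theta\in[0,1]$, in $\Sigma$.

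Call $i$ and $l$ equivalent if $\ell_i=\ell_l$ and $q_i=q_l$ on $\Sigma$. By (10) and compactness of the path, there is $t_0>0$ such that inequivalent selection functions take different values at

$$\mathbf{u}^0+t\mathbf{v}(\theta)+t^2\mathbf{w}(\theta)\qquad\forall(t,\theta)\in(0,t_0]\times[0,1].$$

For each equivalence class, consider the pairs $(t,\theta)$ at which some index of that class is active. These sets are relatively closed and disjoint, and they cover the connected set $(0,t_0]\times[0,1]$. One class is therefore active throughout, and any index in it gives the stated expansions. The $o(t^2)$ perturbation of the argument is harmless because $\varphi$ is locally Lipschitz continuous. $\blacksquare$

**Theorem 4.4.** *Let $N\geq1$ and $s>2N$. The continuous piecewise quadratic function $h_s$ in (8) is not $(N,2)$-factorable at the origin. Consequently, for $2\leq r\leq\infty$, no finite library of $PC^r$ functions, together with all $C^r$ functions, generates the $PC^r$ functions in every dimension, even locally.*

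*Proof.* Suppose that the recursion (1) computes $h_s$ near the origin. For each nonsmooth elemental, fix finitely many $C^2$ selection functions, all active at its base point. Replacing each such elemental by one of its selection functions turns every $u_j$ into a $C^2$ function of $\mathbf{z}$. Write its second-order Taylor polynomial as $u_j^0+L_j(\mathbf{z})+Q_j(\mathbf{z})$, with $L_j$ a linear form and $Q_j$ a quadratic form. These forms depend only on the choices made up to step $j$, and there are finitely many choices.

Let $\mathcal{P}$ consist of the following polynomials, for all choices:

- the quadratic forms $Q_j$;
- for each nonsmooth elemental $\varphi_j$, the quadratic forms $(q_i-q_l)(\mathbf{L}_{\mathcal{I}_j}(\mathbf{z}),\mathbf{Q}_{\mathcal{I}_j}(\mathbf{z}))$;
- for each nonsmooth elemental $\varphi_j$, the polynomials $H(\mathbf{L}_{\mathcal{I}_j}(\mathbf{z}))$, with $H$ in the family given by Lemma 4.3.

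All of these are $N$-simple. Let $\mathbf{z}^\pm$ be the points given by Lemma 4.2.

It is claimed that a single choice of selection functions satisfies

$$u_j(t\mathbf{z}^\pm)=u_j^0+tL_j(\mathbf{z}^\pm)+t^2Q_j(\mathbf{z}^\pm)+o(t^2)\qquad(t\downarrow0) \tag{11}$$

for every $j$ and both points, where the left-hand side is computed by the original recursion. This is immediate for the input variables. Assume that it holds before step $j$. If $\varphi_j$ is $C^2$, then (11) follows from Taylor's theorem. Otherwise, the choice of $\mathcal{P}$ ensures that Lemma 4.3 applies with $\mathbf{v}^\pm=\mathbf{L}_{\mathcal{I}_j}(\mathbf{z}^\pm)$ and $\mathbf{w}^\pm=\mathbf{Q}_{\mathcal{I}_j}(\mathbf{z}^\pm)$. It supplies one selection function that is valid at both points. This proves the claim by induction.

For the last variable, $u_j(t\mathbf{z}^\pm)=t^2h_s(\mathbf{z}^\pm)$, so (11) gives $h_s(\mathbf{z}^\pm)=Q_j(\mathbf{z}^\pm)$. Since $Q_j\in\mathcal{P}$, these two numbers have the same sign. This contradicts $h_s(\mathbf{z}^+)>0>h_s(\mathbf{z}^-)$.

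The final assertion follows by taking $N$ to bound the numbers of arguments in the library. $\blacksquare$

*Remark 4.5.* By Theorem 3.3, $h_3:\mathbb{R}^{18}\to\mathbb{R}$ is a finite max–min combination of $C^{1,1}_{\mathrm{loc}}$ functions. By Theorem 4.4 with $N=1$, it is not such a combination of $C^2$ functions on any neighborhood of the origin. In particular, it is not such a combination of polynomials. The smoothness in Theorem 3.3 therefore cannot be raised from $C^{1,1}$ to $C^2$, even when the selection functions are quadratic and the pieces are semialgebraic.

## 5. Solution mappings of nonlinear programs.

Theorem 3.3 yields a converse to Theorem 2.2 when $r=1$.

**Theorem 5.1.** *For a mapping $\mathbf{f}$ between Euclidean spaces, defined near $\mathbf{p}^0$, the following are equivalent.*

(i) *The mapping $\mathbf{f}$ is $PC^1$ at $\mathbf{p}^0$.*

(ii) *Near $\mathbf{p}^0$, each component of $\mathbf{f}$ is a finite maximum of finite minima of $C^1$ functions.*

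(iii) *The mapping $\mathbf{f}$ is abs-factorable of order $1$ at $\mathbf{p}^0$.*

(iv) *The mapping $\mathbf{f}$ is a regular solution mapping of order $1$ at $\mathbf{p}^0$.*

*In* (iv), *the NLP may be chosen to have only nonnegativity constraints and a $C^2$ objective whose Hessian in the decision variables is positive definite near the reference point.*

*Proof.* Theorem 3.3 shows that (i) implies (ii). The implications from (ii) to (iii) and from (iii) to (i) follow from section 2.1, and (iv) implies (i) by Theorem 2.2. It remains to derive (iv) from (ii).

Collect the $C^1$ functions in (ii) into one mapping $\mathbf{g}$. Use the identities $\max(a,b)=b+\max(a-b,0)$ and $\min(a,b)=a-\max(a-b,0)$. They show that $\mathbf{f}(\mathbf{p})$ is the vector $\mathbf{w}$ produced by a recursion

$$\mathbf{y}=\mathbf{g}(\mathbf{p}),\qquad u_j=\max(a_j,0),\quad v_j=\max(-a_j,0)\quad(j=1,\dots,k),\qquad\mathbf{w}=\mathbf{W}(\mathbf{y},\mathbf{u}). \tag{12}$$

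Here $a_j$ is a linear form in $(\mathbf{y},u_1,\dots,u_{j-1})$, and $\mathbf{W}$ is linear.

Although $\mathbf{g}$ is only $C^1$, the equation $\mathbf{y}=\mathbf{g}(\mathbf{p})$ can be enforced by a $C^2$ objective. For $\mathbf{a}$ in a small closed ball about $\mathbf{p}^0$, attach to the point $(\mathbf{a},\mathbf{g}(\mathbf{a}))$ the polynomial

$$P_{\mathbf{a}}(\mathbf{p},\mathbf{y})\equiv\tfrac12\|\mathbf{y}-\mathbf{g}(\mathbf{a})-\mathbf{Jg}(\mathbf{a})(\mathbf{p}-\mathbf{a})\|^2.$$

At $(\mathbf{b},\mathbf{g}(\mathbf{b}))$, the vector inside the norm is uniformly $o(\|\mathbf{a}-\mathbf{b}\|)$. The value, gradient, and Hessian of $P_{\mathbf{a}}-P_{\mathbf{b}}$ at that point are therefore $o(\|\mathbf{a}-\mathbf{b}\|^2)$, $o(\|\mathbf{a}-\mathbf{b}\|)$, and $o(1)$, respectively. Whitney's theorem gives a $C^2$ function $\Psi(\mathbf{p},\mathbf{y})$ with $\nabla\Psi=\mathbf{0}$ and $\nabla^2_{\mathbf{yy}}\Psi=\mathbf{I}$ on the graph of $\mathbf{g}$ over the ball.

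Next, let

$$\vartheta(a,u,v)\equiv\tfrac12(u-a)^2+\tfrac12(v+a)^2-\tfrac12a^2.$$

When $u=\max(a,0)$ and $v=\max(-a,0)$, its partial derivatives are

$$\vartheta_a=0,\qquad\vartheta_u=v,\qquad\vartheta_v=u. \tag{13}$$

With decision variables $\mathbf{x}=(\mathbf{y},\mathbf{u},\mathbf{v},\mathbf{w})$ and weights $\varepsilon_j>0$, consider

$$\min_{\mathbf{x}}\ \Psi(\mathbf{p},\mathbf{y})+\sum_{j=1}^k\varepsilon_j\,\vartheta(a_j,u_j,v_j)+\tfrac12\|\mathbf{w}-\mathbf{W}(\mathbf{y},\mathbf{u})\|^2\quad\text{s.t.}\quad\mathbf{u}\geq\mathbf{0},\ \mathbf{v}\geq\mathbf{0}. \tag{14}$$

By (13), the point (12) is a KKT point of (14) for every $\mathbf{p}$ near $\mathbf{p}^0$. The multipliers of $u_j\geq0$ and $v_j\geq0$ are $\varepsilon_jv_j$ and $\varepsilon_ju_j$, respectively. The point and its multipliers depend continuously on $\mathbf{p}$, and LICQ holds for these bound constraints.

The weights are chosen successively. The Hessian of $\Psi$ in $\mathbf{y}$ is positive definite at the reference point. Suppose that the terms preceding the $j$th term of the sum have a positive definite Hessian in the variables introduced so far. Subtracting $\frac12\varepsilon_ja_j^2$ preserves this property when $\varepsilon_j$ is small. Adding $\frac12\varepsilon_j[(u_j-a_j)^2+(v_j+a_j)^2]$ then gives a positive definite Hessian in the enlarged set of variables. The last term in (14) extends positive definiteness to $\mathbf{w}$ in the same way.

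Thus SSOSC holds. By the local uniqueness in Theorem 2.2, the solution $\widetilde{\mathbf{x}}(\mathbf{p})$ is given by (12), and its block $\mathbf{w}$ is $\mathbf{f}(\mathbf{p})$. $\blacksquare$

*Remark 5.2.* The middle equations in (12) are equivalent to $u_j-v_j=a_j$ and $\min(u_j,v_j)=0$. Every $PC^1$ equation system is therefore locally equivalent, after adding uniquely determined variables, to a system of $C^1$ equations and complementarity conditions. This is the function form treated in [15, section 4].

At order two, regular implicit equations do not enlarge the factorable class.

**Lemma 5.3.** *Let $N\geq1$, and let $\mathbf{g}$ be $(N,2)$-factorable at a zero $(\mathbf{p}^0,\mathbf{y}^0)$. Suppose that $(\mathbf{p},\mathbf{y})\mapsto(\mathbf{p},\mathbf{g}(\mathbf{p},\mathbf{y}))$ has a $PC^2$ local inverse there. Then the local implicit function $\mathbf{r}$ defined by $\mathbf{g}(\mathbf{p},\mathbf{r}(\mathbf{p}))=\mathbf{0}$ is $(N,2)$-factorable at $\mathbf{p}^0$.*

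*Proof.* The mapping $\mathbf{r}$ has finitely many $C^2$ selection functions $\mathbf{r}_{(l)}$, which may be assumed to satisfy $\mathbf{r}_{(l)}(\mathbf{p}^0)=\mathbf{y}^0$. The local inverse is Lipschitz continuous. Hence, for some $\kappa>0$,

$$\|\mathbf{y}-\mathbf{r}(\mathbf{p})\|\leq\kappa\sum_j|g_j(\mathbf{p},\mathbf{y})|$$

near $(\mathbf{p}^0,\mathbf{y}^0)$. It follows that, near $\mathbf{p}^0$,

$$r_i(\mathbf{p})=\max_l\Bigl(r_{(l),i}(\mathbf{p})-\kappa\sum_j\bigl|g_j(\mathbf{p},\mathbf{r}_{(l)}(\mathbf{p}))\bigr|\Bigr).$$

Indeed, each term is at most $r_i(\mathbf{p})$, and an active index gives equality. The right-hand side is $(N,2)$-factorable. $\blacksquare$

**Theorem 5.4.** *For every $s\geq3$, the piecewise quadratic function $h_s$ is a regular solution mapping of order $1$ at the origin, but not of any order $r\geq2$. If $s>2N$, then near the origin it is not a component of any implicit function of the kind in Lemma 5.3.*

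*Proof.* The first assertion follows from Theorem 5.1, and the last from Lemma 5.3 and Theorem 4.4. If the data of (2) are $C^3$, then $\boldsymbol{\Phi}_{\min}$ is $(1,2)$-factorable. At a regular KKT point, it satisfies the hypotheses of Lemma 5.3 by Theorem 2.2. The remaining assertion is therefore the case $N=1$. $\blacksquare$

## 6. Conclusions.

At first order, continuous selections, max–min combinations, abs-factorable functions, and blocks of regular NLP solutions form one local class. The $PC^1$ property established under LICQ and SSOSC is thus a complete local description of such blocks for $C^2$ data, when the number of decision variables is unrestricted. Max–min representation persists for selection functions with locally Lipschitz gradients. At second order it fails, and neither a finite library of $PC^2$ elementals nor regular implicit equations built from that library recover the whole class.

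Theorem 3.3 is a structural result and does not give an efficient procedure. Its formula may contain exponentially many terms, and the corrections require distances to the sets $X_{\mathcal{J}}$. The size of the shortest representation is not determined here. Neither is the least dimension in which max–min representation by $C^2$ functions fails, beyond the upper bound of 18. Theorem 4.4 also leaves open libraries containing Lipschitz elementals that are not piecewise differentiable, such as the Euclidean norm.
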